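# Online Learning with Bucketed Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner that remembers its last $M$ rewards in order can guarantee per-round regret $O(1/\sqrt M)$. One that remembers them without their order suffers constant regret (Schneider & Vodrahalli, 2024). We ask how much of the order is needed. A *$k$-bucket* learner divides the ages of past rewards into $k$ fixed intervals and sees only the unordered rewards in each. We first prove that every such learner has regret at least $2^{-O(k)}$, and at least $k^{-O(1)}$ if the buckets have equal width. We then show that exponential decay is attainable: given a long enough window, $k$ moving averages suffice for regret $O(\sqrt{(\log d)/2^k})$ with $d$ actions. Finally, for fixed $d$ and any $0<\alpha<1/2$, we show that $\Theta(\log M)$ buckets are necessary and sufficient for regret $M^{-\alpha}$.

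## 1 Introduction

The standard algorithms of online learning ignore the order of past events. Hedge, for example, looks only at each action's total reward. Schneider & Vodrahalli (2024) found that this indifference is fatal when the learner can recall only its last $M$ rounds. Their AverageRestart algorithm has the optimal per-round regret $O(\sqrt{(\log d)/M})$, but it uses the exact age of every reward in its window. A stationary learner that treats the window symmetrically has constant regret.

These results concern a learner that can tell all $M$ ages apart and a learner that can tell none apart. We study the learners in between, which know only which of $k$ intervals contains the age of each reward. Such learners arise in several places:

- **Moving averages.** A rule based on the trailing day, week, month and year is a four-bucket learner.
- **Sequence models.** The T5 architecture groups relative positions into logarithmically spaced buckets (Raffel et al., 2020). A single attention layer with no other positional information cannot distinguish positions within a bucket.
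- **Human memory.** In temporal ratio models (Brown et al., 2007), two memories become confusable as the ratio of their ages approaches one.

One might expect $k$ buckets to be worth about as much as $k$ remembered rounds, giving regret $1/\sqrt k$. They are worth exponentially more. We prove three results.

- Every $k$-bucket algorithm has regret at least $2^{-O(k)}$, however long its window is and even if it knows the current round. With buckets of equal width the bound rises to $k^{-O(1)}$ (Section 3).
- An algorithm we call CarryHedge uses $k$ moving averages and essentially matches the guarantee of Hedge over $2^k$ rounds (Section 4). For fixed $d$, regret $\epsilon$ therefore takes $\Theta(\log(1/\epsilon))$ buckets.
- CarryHedge needs a window much longer than $2^k$. A second algorithm, RoundedRestart, uses its window almost optimally. For fixed $d$ and $\alpha<1/2$, it attains regret $O(M^{-\alpha})$ knowing each age to only a *constant number of significant digits* (Section 5).

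For fixed $d$, it follows that the minimax regret with $k$ buckets and recall $M$ is $2^{-\Theta(\min\{k,\log M\})}$.

The obstacle in both upper bounds is that a learner's play changes whenever an old reward crosses a bucket boundary. The adversary can schedule these changes in advance and profit from them. Our algorithms use short windows to recover what the long windows lose in this way.

**Related work.** Bounded recall comes from the theory of repeated games (Lehrer, 1988; Aumann & Sorin, 1989), where Zapechelnyuk (2008) showed that it can break better-reply dynamics. The closest work is Schneider & Vodrahalli (2024). They settle the stationary cases $k=1$ and $k=M$, and both of our algorithms build on their idea of averaging over restarts. Mohri et al. (2026) apply that idea to next-token predictors, again with a fully ordered context. We know of no earlier result for intermediate $k$. Appendix A discusses further connections.

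## 2 Model and Preliminaries

In each round $t=1,\dots,T$, the learner picks $x_t$ in the simplex $\Delta$ over $d\ge2$ actions. It then observes a reward vector $r_t\in[0,1]^d$, fixed in advance by an adversary. We set $r_t=0$ for $t\le0$ and write $r(I)=\sum_{t\in I}r_t$, with the same convention for other sequences. The per-round regret is

$$\mathsf{Reg}(\mathcal A;\mathbf r)=\frac1T\Big(\max_i\sum_{t=1}^T r_{t,i}-\sum_{t=1}^T\langle x_t,r_t\rangle\Big).$$

**Definition 2.1 (Bucketed algorithms).** Fix integer *boundaries* $1\le m_1<\dots<m_k\le M$, and let $m_0=0$. At time $t$, the $j$th *bucket* is the multiset $\{r_{t-s}:m_{j-1}<s\le m_j\}$. A *$k$-bucket algorithm with recall $M$* plays a function $f_t$ of its $k$ buckets. It is *stationary* if $f_t$ does not depend on $t$.

The designer chooses the boundaries, and the adversary knows them. Let $\mathsf{Val}(d,k,M)$ be the infimum of $\limsup_{T\to\infty}\sup_{\mathbf r}\mathsf{Reg}(\mathcal A;\mathbf r)$ over algorithms with recall $M$ and at most $k$ buckets. Our lower bound covers all such algorithms. Our upper bounds use stationary algorithms that read only the sum of each bucket.

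### 2.1 Periodic instances

A stationary algorithm can be run on a periodic sequence $(r_t)_{t\in\mathbb Z}$. With $t$ uniform modulo the period, define

$$\mathsf{Reg}^\circ=\max_i\mathbb E\,r_{t,i}-\mathbb E\langle x_t,r_t\rangle .$$

**Lemma 2.2.** If a stationary algorithm with recall $M$ has $\mathsf{Reg}^\circ\le\epsilon$ on every periodic sequence, then $\mathsf{Reg}\le(1+M/T)\epsilon$ on every instance of length $T$.

*Proof.* Append $M$ zero vectors to the instance and repeat it. The play in the original rounds is unchanged, and the new rounds contribute no reward. Hence $T\cdot\mathsf{Reg}=(T+M)\,\mathsf{Reg}^\circ$. ∎

## 3 Benchmarks for bucketed learning

Our lower bound depends mainly on how many scales the boundaries occupy. An *octave* is an interval $[2^j,2^{j+1})$ with $j$ an integer.

**Theorem 3.1 (Lower Bound).** There is an absolute constant $c>0$ with the following property. If the boundaries of a $k$-bucket algorithm $\mathcal A$ with recall $M$ lie in $\kappa$ octaves, then for every $T$ some instance with rewards in $\{0,1\}$ has

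$$\mathsf{Reg}(\mathcal A;\mathbf r)\ge c\,2^{-9\kappa}k^{-5/4}-M/T .$$

We will build a Gaussian signal that has a persistent bias, but whose current value is independent of its bucket sums. By duality, this reduces to an inequality for cosine polynomials.

**Lemma 3.2.** Suppose $G(\phi)=1+2\sum_{s=1}^{m_k}g(s)\cos s\phi$ is nonnegative and $g$ is constant on each $(m_{j-1},m_j]$. Then $G(0)\le2^{12\kappa+5}$.

The proof is in Appendix B.1. To pass from a Gaussian signal to binary rewards, we use a result of Ehm (1991, Theorem 1). Consider a sum of $n$ independent Bernoulli variables with means $p_s$ and average mean $\bar p$. Its total variation distance from $\mathrm{Bin}(n,\bar p)$ is at most

$$\frac{\sum_s(p_s-\bar p)^2}{(n+1)\,\bar p(1-\bar p)}.\tag{1}$$

*Proof of Theorem 3.1.* We may take $d=2$, since further actions can copy the second.

**The signal.** Let $\beta=2^{-12\kappa-5}$, and define $D(\phi)\in\mathbb R^k$ by $D_j(\phi)=\sum_{m_{j-1}<s\le m_j}\cos s\phi$. We claim that $-\beta D(0)$ lies in the convex hull of the curve $D$. If not, some linear combination $F$ of the $D_j$ satisfies $F(\phi)>-\beta F(0)$ for all $\phi$. Since $F$ has mean zero, $F(0)>0$. Then $G=1+F/(\beta F(0))$ contradicts Lemma 3.2.

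By Carathéodory's theorem, there are frequencies $\phi_0=0,\phi_1,\dots,\phi_{k+1}$ and a probability vector $w$ with $w_0\ge\beta/2$ and $\sum_l w_lD(\phi_l)=0$. Take independent standard Gaussians $\xi_l,\xi_l'$, let $\Xi$ be their joint Euclidean norm, and put

$$\zeta_t=\sum_l\sqrt{w_l}\,(\xi_l\cos t\phi_l+\xi_l'\sin t\phi_l).$$

Then $|\zeta_t|\le\Xi$. The covariance of $\zeta_t$ with $\sum_{m_{j-1}<s\le m_j}\zeta_{t-s}$ is $\sum_lw_lD_j(\phi_l)=0$. So $\zeta_t$ is independent of the vector of its $k$ bucket sums. The average $\bar\zeta$ over rounds $1,\dots,T$ has variance at least $w_0$, so $\mathbb E|\bar\zeta|\ge\sqrt{\beta/\pi}$.

**The rewards.** Fix $\lambda>0$. Given the Gaussians, draw independent signs $\chi_t$ with means $\mu_t=\lambda\zeta_t\mathbf 1\{\lambda\Xi\le1/2\}$. Note that $|\mu_t-\lambda\zeta_t|\le4\lambda^3\Xi^3$. Let $r_t=(1,0)$ if $\chi_t=1$, and $r_t=(0,1)$ otherwise. With $y_t=x_{t,1}-x_{t,2}$, we have

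$$2\,\mathsf{Reg}=|\bar\chi|-\frac1T\sum_ty_t\chi_t,\qquad \mathbb E|\bar\chi|\ge\lambda\sqrt{\beta/\pi}-4\lambda^3\,\mathbb E\,\Xi^3 .$$

For $t>M$, the value $y_t$ is a function of the number of positive signs in each bucket. Let $h_t\in[-1,1]$ be its expectation when these counts are replaced by independent binomials. Their success probabilities are the bucket averages of $(1+\lambda\zeta)/2$, clipped to $[0,1]$. Since $h_t$ depends only on the bucket sums of $\zeta$, we have $\mathbb E[\zeta_th_t]=0$.

When $\lambda\Xi\le1/2$, all the Bernoulli means lie in $[1/4,3/4]$, and (1) is at most $\frac43\lambda^2\Xi^2$ for each bucket. On that event, $|\mathbb E[y_t\mid\xi,\xi']-h_t|\le3k\lambda^2\Xi^2$. Off that event, $\mu_t=0$. In both cases,

$$\mathbb E[y_t\chi_t\mid\xi,\xi']\le\mu_th_t+3k\lambda^3\Xi^3\le\lambda\zeta_th_t+(3k+4)\lambda^3\Xi^3 .$$

Therefore

$$2\,\mathbb E\,\mathsf{Reg}\ge\lambda\sqrt{\beta/\pi}-(3k+8)\lambda^3\,\mathbb E\,\Xi^3-M/T.$$

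Since $\mathbb E\,\Xi^3=O(k^{3/2})$, it suffices to take $\lambda$ to be a small constant times $\beta^{1/4}k^{-5/4}$. ∎

We always have $\kappa\le k$, and for buckets of equal width $\kappa\le\log_2k+2$. This gives the following.

**Corollary 3.3.** As $T\to\infty$, every $k$-bucket algorithm has worst-case regret at least $2^{-O(k)}$. If its buckets have equal width, its worst-case regret is $\Omega(k^{-11})$.

## 4 Each bucket doubles the effective horizon

AverageRestart averages Hedge over the last $n$ rewards, for every $n$. We write $n$ in binary and replace the block of rewards belonging to each bit with a scaled moving average.

> **Algorithm 1: CarryHedge**
>
> **Require:** number of buckets $k$, integer $R\ge4$, and $\eta=\sqrt{8\ln d/2^k}$.
>
> In each round $t$:
> 1. For $j=1,\dots,k$, let $A_j(t)$ be the average of the last $m_j=R^j$ rewards.
> 2. For each $n=\sum_{j=1}^kn_j2^{j-1}$ with $n_j\in\{0,1\}$, let $\theta_n(t)=\eta\sum_jn_j2^{j-1}A_j(t)$.
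> 3. Play $x_t=2^{-k}\sum_{n=0}^{2^k-1}\operatorname{softmax}(\theta_n(t))$.

**Theorem 4.1.** CarryHedge is a stationary $k$-bucket algorithm with recall $R^k$. On every periodic sequence,

$$\mathsf{Reg}^\circ\le\sqrt{\frac{\ln d}{2^{k+1}}}+\frac{5k}{2R}.$$

In the usual analysis of Hedge, adding the current reward to the $n$th score vector gives the next one. Here the same holds approximately after smoothing over time, and smoothing can only lower the average of a convex potential.

*Proof.* The potential $\Phi(\theta)=\ln\sum_ie^{\theta_i}$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$. Put $h_n(t)=\theta_n(t)+\eta r_t$. Hoeffding's lemma gives

$$\eta\langle\operatorname{softmax}(\theta_n(t)),r_t\rangle\ge\Phi(h_n(t))-\Phi(\theta_n(t))-\eta^2/8.\tag{2}$$

Fix $n<2^k-1$, and let $j$ be the position of its lowest zero bit. For a sequence $h$, write $\bar h(t)=\frac1{m_j}\sum_{s=1}^{m_j}h(t-s)$. Shifting $A_i$ by $s$ rounds changes it by at most $s/m_i$ in each coordinate. We therefore have:

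- $\bar r(t)=A_j(t)$.
- For $i<j$, the vector $\bar A_i(t)=\frac1{m_i}\sum_{s=1}^{m_i}A_j(t-s)$ is within $R^{i-j}$ of $A_j(t)$.
- For $i>j$, the vector $\bar A_i(t)$ is within $R^{j-i}$ of $A_i(t)$.

Since $1+\sum_{i<j}2^{i-1}=2^{j-1}$, smoothing performs the carry from $n$ to $n+1$:

$$\|\bar h_n(t)-\theta_{n+1}(t)\|_\infty\le\eta\sum_{i\ne j}2^{i-1}R^{-|i-j|}\le\frac{5\eta\,2^{j-1}}R .$$

By shift invariance and Jensen's inequality,

$$\mathbb E\,\Phi(h_n(t))\ge\mathbb E\,\Phi(\bar h_n(t))\ge\mathbb E\,\Phi(\theta_{n+1}(t))-5\eta\,2^{j-1}/R .$$

Exactly $2^{k-j}$ values of $n$ have their lowest zero bit at $j$, so these errors total $5\eta k2^{k-1}/R$. At the two ends, $\Phi(\theta_0)=\ln d$ and $\mathbb E\,\Phi(h_{2^k-1}(t))\ge\eta2^k\max_i\mathbb E\,r_{t,i}$. Take expectations in (2), sum over $n$, and divide by $\eta2^k$. The potentials telescope, leaving

$$\mathsf{Reg}^\circ\le\frac{\ln d}{\eta2^k}+\frac\eta8+\frac{5k}{2R}.\qquad∎$$

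Taking $R=2^{k+1}$ and applying Lemma 2.2 gives the following.

**Corollary 4.2.** For $T\ge M\ge2^{k(k+1)}$, there is a stationary $k$-bucket algorithm with recall $M$ and regret $O(\sqrt{(\log d)/2^k})$. In particular, with a long enough window, $\log_2\log_2d+2\log_2(1/\epsilon)+O(1)$ buckets suffice for regret $\epsilon$.

## 5 Nearly Optimal Bucketed Algorithms

As a function of $M$, Corollary 4.2 gives only $2^{-\Theta(\sqrt{\log M})}$. Its windows are spaced far apart so that their sliding is negligible. To approach $M^{-1/2}$, we must place the scales close together and pay for the sliding.

### 5.1 Rounding the restart time

Let $\|\cdot\|$ be the Euclidean norm, and let $\Pi$ be the Euclidean projection onto $\Delta$. Fix integers $\ell\ge2$ and $B\ge1$, and set

$$\gamma=\frac1{240d^2},\qquad Q=\gamma^{-\ell},\qquad p=4\ell,\qquad M=Q^B,\qquad\eta_b=\frac{\gamma^b}{2\sqrt{dM^{1-1/\ell}}}.$$

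For $0\le N<M$, write $N_b=N\bmod Q^b$, with $N_b=0$ for $b\le0$. The base-$Q$ digits of $N$ split the last $N$ rounds into blocks, with ages $(N_b,N_{b+1}]$. The algorithm takes one projected gradient step per block, after rounding the block's endpoints to $p+1$ digits.

> **Algorithm 2: RoundedRestart**
>
> In each round $t$:
> 1. For each $0\le N<M$, let $u^B(t,N)$ be the uniform distribution.
> 2. For $b=B-1,\dots,0$, let $W_b(t,N)=[\,t-N_{b+1}+N_{b-p},\ t-N_b+N_{b-p})$ and
> $$u^b(t,N)=\Pi\big(u^{b+1}(t,N)+\eta_b\,r(W_b(t,N))\big).$$
> 3. Play $x_t=\frac1M\sum_Nu^0(t,N)$.

The ages that delimit $W_b$ are multiples of $Q^{\max(b-p,0)}$ smaller than $Q^{b+1}$. So the algorithm is stationary and needs at most $BQ^{p+1}$ buckets.

**Theorem 5.1.** RoundedRestart has recall $M$ and uses $d^{O(\ell^2)}\log M$ buckets. On every periodic sequence,

$$\mathsf{Reg}^\circ\le\frac12\sqrt{\frac d{M^{1-1/\ell}}}.$$

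**Corollary 5.2.** Fix $d$.

1. For every $0<\alpha<1/2$, the least $k$ with $\mathsf{Val}(d,k,M)\le M^{-\alpha}$ is $\Theta(\log M)$ as $M\to\infty$.
2. $\mathsf{Val}(d,k,M)=2^{-\Theta(n)}$ as $n=\min\{k,\log_2M\}\to\infty$.

*Proof.* For the first upper bound, choose $\ell$ with $1-1/\ell>2\alpha$ and round $M$ down to a power of $Q$. For the second, take $\ell=2$ and $B=\lfloor\min\{k/Q^9,\log_QM\}\rfloor$. The lower bounds follow from Corollary 3.3, together with the fact that every algorithm with recall $M<T$ has worst-case regret $\Omega(M^{-1/2})$ (Schneider & Vodrahalli, 2024, Theorem 3.1). ∎

### 5.2 The cost of sliding

Rounding makes the windows slide, which perturbs the later steps. We show that a step can move a lot only if its starting point moves, the step is itself large, or the best action changes within the block. The first cause is handled recursively. The other two give the learner a surplus in the regret analysis.

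Write $\max Y$ for the largest coordinate of $Y$, and define

$$V_\eta(u,Y)=\max_{x\in\Delta}\Big\{\langle x,Y\rangle-\frac{\|x-u\|^2}{2\eta}\Big\},\qquad\omega(x)=\min\{x,x^2\}.$$

The value $V_\eta$ is nondecreasing in $\eta$, and $V_{c\eta}(u,Y)=V_c(u,\eta Y)/\eta$. The *switching gain* of vectors $Y_0,\dots,Y_{Q-1}$ is $\sum_a\max Y_a-\max\sum_aY_a\ge0$.

**Lemma 5.3 (Surplus).** Let $u\in\Delta$, and let $Y_0,\dots,Y_{Q-1}\in\mathbb R^d$ have switching gain $\delta$. Put $Z_a=\sum_{a'<a}Y_{a'}$, $z_a=\Pi(u+Z_a)$, and

$$\sigma=\sum_{a=0}^{Q-1}V_2(z_a,Y_a)-V_{1/2}(u,Z_Q).$$

Then $\|z_Q-u\|^2\le4\sigma$ and $\omega(\delta)\le18Q\sigma$.

For a finite sequence $z$, let $\operatorname{QV}(z)$ be the maximum of $\sum_i\|z_{s_{i+1}}-z_{s_i}\|^2$ over increasing index sequences. This quantity is superadditive over consecutive time intervals.

**Lemma 5.4 (Sliding).** Let $Y_s\in\mathbb R^d$ for $s\in I=[0,Q^h)$. For each internal node $P$ of the complete $Q$-ary tree of subintervals of $I$, let $\delta_P$ be the switching gain of the sums of $Y$ over its children. Let $W_s=[\alpha_s,\beta_s)\subseteq I$, where

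$$\alpha_0\le\dots\le\alpha_n\le\beta_0\le\dots\le\beta_n .$$

For $u_0,\dots,u_n\in\Delta$, put $z_s=\Pi(u_s+Y(W_s))$. Then

$$\operatorname{QV}(z)\le120d^2\big(\operatorname{QV}(u)+\rho^2+\nu\big),$$

where $\rho=\|\Pi(u_0+Y(I))-u_0\|$ and $\nu=2hd\sum_P\omega(\delta_P)$.

Both lemmas are proved in Appendix B.

### 5.3 Paying for the sliding

*Proof of Theorem 5.1.* Draw $t$ uniformly modulo the period, and draw $N$ uniformly and independently. Subtracting any function of $N$ from $t$ leaves it uniform and independent of $N$. We use this repeatedly. For $j\ge B$, let $u^j$ be the uniform distribution.

**Step 1: the tree.** Define

$$I_b=[\,t-N_b,\ t-N_b+Q^b),\qquad\pi_b=(t-N_b,\ N-N_b).$$

The pair $\pi_b$ rewinds the time and the counter to the start of $I_b$. Given $\pi_{b+1}$, the interval $I_b$ is a uniformly random one of the $Q$ children of $I_{b+1}$. Let

$$e_b=\|u^{b+p+1}(\pi_b)-u^{b+p+1}(\pi_{b+1})\|.$$

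For $b+1\le j\le b+p$, both $W_j(\pi_b)$ and $W_j(\pi_{b+1})$ equal $[t-N_{j+1},t-N_j)$. Since $\Pi$ is nonexpansive,

$$\|u^j(\pi_b)-u^j(\pi_{b+1})\|\le e_b\qquad\text{for }b+1\le j\le b+p+1.\tag{3}$$

**Step 2: one level.** For $0\le b<B$, apply Lemma 5.3 with $u=u^{b+1}(\pi_{b+1})$, taking $Y_a$ to be $\eta_b$ times the total reward of the $a$th child of $I_{b+1}$. Call the resulting surplus $\sigma_b\ge0$. Define the per-round value, surplus and error

$$G_b=\frac{\mathbb E\,V_{4\eta_b}(u^b(\pi_b),r(I_b))}{Q^b},\qquad\Gamma_b=\frac{\mathbb E\,\sigma_b}{\eta_bQ^{b+1}},\qquad\varepsilon_b=\frac{\mathbb E\,e_b^2}{4\eta_bQ^b}.$$

Define $G_B$ by the same formula, and set $\Gamma_b=\varepsilon_b=0$ for $b\ge B$.

If $I_b$ is the $a$th child, then $u^b(\pi_b)=\Pi(u^{b+1}(\pi_b)+Z_a)$. By (3), this point is within $e_b$ of $z_a$. Using $\|x-u^b(\pi_b)\|^2\le2\|x-z_a\|^2+2e_b^2$, we get

$$V_{4\eta_b}(u^b(\pi_b),r(I_b))\ge V_{2\eta_b}(z_a,r(I_b))-\frac{e_b^2}{4\eta_b}.$$

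Take expectations, and use the definition of $\sigma_b$ and the inequality $\eta_b/2\ge4\eta_{b+1}$. This yields

$$G_b\ge G_{b+1}+\Gamma_b-\varepsilon_b.\tag{4}$$

**Step 3: a recursion for the movement.** Fix $b$. For $j\ge b+p+1$, put

$$v_j=Q^{-j}\,\mathbb E\operatorname{QV}\big(u^j(t+sQ^b,N):0\le s\le Q^{j-b}\big).$$

Then $v_j=0$ for $j\ge B$. By superadditivity, for $b\le i\le j$ the expected variation of $u^j$ on this grid over $Q^i$ rounds is at most $Q^iv_j$.

The point $u^j(t,N)$ depends on $N$ only through its digits in positions $j-p$ and above. So $e_b$ compares $u^{b+p+1}(\cdot,N)$ at the two times $t-N_{b+1}$ and $t-N_b$. Hence

$$\mathbb E\,e_b^2\le Q^{b+1}v_{b+p+1}.\tag{5}$$

Now let $b+p+1\le j<B$. In the definition of $v_j$, we may replace $(t,N)$ by $\pi_{j-p}$. The window at level $j$ then starts as $[t-N_{j+1},t-N_j)$ and slides forward by $Q^j$ rounds, staying inside $I_{j+1}$.

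Apply Lemma 5.4 to the blocks of length $Q^b$ in $I_{j+1}$, with rewards scaled by $\eta_j$ and $h=j-b+1$. The points $u_s$ are the corresponding values of $u^{j+1}$. The hypothesis on the endpoints holds whenever the window is nonempty. If the window is empty, then $z=u$ and the conclusion is trivial. We bound the three terms in turn.

- By superadditivity, $\mathbb E\operatorname{QV}(u)\le Q^jv_{j+1}$.

- By (3), the point $u_0=u^{j+1}(\pi_{j-p})$ is within $\sum_{i=j-p}^je_i$ of $u^{j+1}(\pi_{j+1})$. Lemma 5.3 then gives $\rho\le2\sqrt{\sigma_j}+2\sum_{i=j-p}^je_i$. Since $\eta_iQ^i$ increases with $i$ and $p+1\le h$,
$$\mathbb E\,\rho^2\le\eta_jQ^j\Big(8Q\,\Gamma_j+32h\sum_{i=b}^j\varepsilon_i\Big).$$

- For $b\le i\le j$, there are $Q^{j-i}$ nodes $P$ of length $Q^{i+1}$, each distributed as $I_{i+1}$ modulo the period. We have $\omega(cx)\le c\,\omega(x)$ for $0\le c\le1$. So Lemma 5.3 gives $\mathbb E\,\omega(\delta_P)\le(\eta_j/\eta_i)\,18Q\,\mathbb E\,\sigma_i$, and
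$$\mathbb E\,\nu\le36hd\,\eta_jQ^{j+2}\sum_{i=b}^j\Gamma_i .$$

Combining these bounds,

$$v_j\le120d^2\Big(v_{j+1}+44dQ^2(j-b+1)\,\eta_j\sum_{i=b}^j(\Gamma_i+\varepsilon_i)\Big).\tag{6}$$

**Step 4: the surplus covers the error.** Unroll (6), writing $j=b+p+n$ and using $120d^2\gamma=1/2$. With (5), this gives

$$\varepsilon_b\le11dQ^3\gamma^p\sum_{n\ge1}2^{-n}(p+n+1)\sum_{i=b}^{b+p+n}(\Gamma_i+\varepsilon_i).$$

Now sum over $b$. For a given $n$, each $i$ occurs at most $p+n+1\le(p+2)n$ times. Since $\sum_nn^22^{-n}=6$ and $Q^3\gamma^p=\gamma^\ell$,

$$\sum_b\varepsilon_b\le66d(4\ell+2)^2\gamma^\ell\sum_b(\Gamma_b+\varepsilon_b)\le\frac12\sum_b(\Gamma_b+\varepsilon_b).$$

Thus $\sum_b\varepsilon_b\le\sum_b\Gamma_b$, and (4) gives $G_0\ge G_B$.

It remains to evaluate the two ends. Subtracting $\frac12\mathbf 1$ from $r_t$ and completing the square gives $G_0\le\mathbb E\langle x_t,r_t\rangle+\eta_0d/2$. Taking $x$ to be the best action gives $G_B\ge\max_i\mathbb E\,r_{t,i}-1/(8\eta_BM)$. Since $\gamma^BM=M^{1-1/\ell}$, each of the two error terms equals $\frac14\sqrt{d/M^{1-1/\ell}}$. ∎

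## 6 Conclusion and Future Work

A bounded-recall learner needs very little of the order of its history. Its regret falls exponentially with the number of age ranges it can distinguish, and logarithmically many ranges bring it arbitrarily close to the optimal exponent. Our bounds leave three questions open.

- What is the base of the exponential? With unrestricted recall and fixed $d$, we place the regret between roughly $2^{-9k}$ and $2^{-k/2}$.
- What is the right dependence on $d$? We do not know whether the $\log\log d$ term in Corollary 4.2 is necessary, or whether the polynomial dependence in Theorem 5.1 can be avoided.
- How many buckets does the exact rate $O(M^{-1/2})$ require?

## Appendix A: Related Work

### A.1 Learning at Several Time Scales

Logarithmically many intervals appear in adaptive regret (Hazan & Seshadhri, 2009; Daniely et al., 2015) and in sliding-window histograms (Datar et al., 2002). Those intervals are anchored at particular rounds, so the ages of their endpoints keep changing. If that were allowed here, restarting Hedge periodically would solve our problem with a single bucket.

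Kapralov & Panigrahy (2011) combine exponentially discounted learners from the longest scale to the shortest, and RoundedRestart processes its scales in the same order. Their discounting uses exact ages. Indexing a tree of restarts by the digits of a counter is also familiar from swap regret (Dagan et al., 2024; Peng & Rubinstein, 2024).

### A.2 Learning with Limited Space

Peng & Rubinstein (2023) and Braverman et al. (2026) limit the number of bits a learner stores, but let it update those bits freely. A bucketed learner has no state of its own, so their algorithms do not apply.

### A.3 Nonnegative Cosine Polynomials

The duality between nonnegative cosine polynomials and spectral measures with an atom at zero is standard in the theory of van der Corput sets, which goes back to Kamae & Mendès France (1978). Belov (1995) and Belov & Konyagin (1996) study nonnegative cosine polynomials with monotone integer coefficients. Lemma 3.2 instead allows arbitrary real coefficients and restricts where they may change.

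## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 3.2

Set $g(s)=0$ for $s>m_k$. All integrals are against the uniform probability measure on the circle. Define

$$S(n)=\int\Big|\sum_{s=1}^ne^{\mathrm is\phi}\Big|^2G=n+2\sum_{s=1}^{n-1}(n-s)g(s),$$

$$U(n)=4S(n)-S(2n)=\int\frac{|1-e^{\mathrm in\phi}|^4}{|1-e^{\mathrm i\phi}|^2}\,G .$$

Since $G\ge0$ has mean one, $0\le U(2n)\le16U(n)$ and $U(1)\le4$. Put $a_i=U(2^i)/2^i$, so that $a_0\le4$ and $0\le a_{i+1}\le8a_i$. Since $S(n)/n\to G(0)$, we have $a_i\to2G(0)$.

Let $P_i=\max\{a_{i+1},\,2a_{i+1}-a_i\}$. Then $P_0\le64$, and $P_{i+1}\le2a_{i+2}\le16P_i$ for every $i$.

Call $i$ *good* if no boundary lies in $(2^i,2^{i+3})$. Each octave containing a boundary spoils at most three indices. Suppose $i$ is good, and let $n=2^i$. The second difference of $S$ is $2g$, so $S$ is quadratic on $[n,8n]$. The quadratic terms cancel in $U$, so $U$ is affine on $[n,4n]$. Hence $U(4n)=3U(2n)-2U(n)$, which reads

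$$2a_{i+2}-a_{i+1}=2a_{i+1}-a_i .$$

In particular, $a_{i+2}$ is the average of the two terms defining $P_i$. So $P_{i+1}\le P_i$ for good $i$. It follows that $a_{i+1}\le P_i\le64\cdot16^{3\kappa}$ for all $i$, and therefore $G(0)\le2^{12\kappa+5}$. ∎

### B.2 Proof of Lemma 5.3

The objective defining $V_1(u,Z_a)$ is strongly concave, with maximizer $z_a$. So for every $x\in\Delta$,

$$\langle x,Z_a\rangle-\tfrac12\|x-u\|^2\le V_1(u,Z_a)-\tfrac12\|x-z_a\|^2.\tag{7}$$

Let $w_a=\Pi(z_a+Y_a)$. We split $\sigma$ into three nonnegative parts.

- Let $\sigma'=\sum_a[V_2(z_a,Y_a)-V_1(z_a,Y_a)]$. Evaluating both objectives at $w_a$ gives $\sigma'\ge\frac14\sum_a\|w_a-z_a\|^2$.
- Let $\sigma''=\sum_aV_1(z_a,Y_a)-V_1(u,Z_Q)$. Adding $\langle x,Y_a\rangle$ to (7) and maximizing gives $V_1(u,Z_{a+1})\le V_1(u,Z_a)+V_1(z_a,Y_a)$. Since $V_1(u,0)=0$, we get $\sigma''\ge0$.
- Let $\sigma'''=V_1(u,Z_Q)-V_{1/2}(u,Z_Q)$. By (7), $\sigma'''\ge\min_x\frac12(\|x-u\|^2+\|x-z_Q\|^2)\ge\frac14\|z_Q-u\|^2$.

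The last item proves the first claim.

For the second claim, the optimality of $w_a$ gives, for all $x\in\Delta$,

$$\langle x-w_a,Y_a\rangle\le\langle x-w_a,w_a-z_a\rangle\le\sqrt2\,\|w_a-z_a\|.$$

Hence $\max Y_a\le V_1(z_a,Y_a)+\frac12\|w_a-z_a\|^2+\sqrt2\|w_a-z_a\|$. Also $\max Z_Q\ge V_1(u,Z_Q)$. Summing over $a$ and applying Cauchy–Schwarz,

$$\delta\le\sigma''+2\sigma'+\sqrt{8Q\sigma'}\le2\sigma+\sqrt{8Q\sigma}.$$

The function $\sqrt\omega$ is concave and vanishes at zero, so it is subadditive. Consequently, for nonnegative $x_i$,

$$\omega(x_1+\dots+x_n)\le n\sum_i\omega(x_i).\tag{8}$$

This gives $\omega(\delta)\le2(2\sigma+8Q\sigma)\le18Q\sigma$. ∎

### B.3 Proof of Lemma 5.4

Let $\operatorname{sp}(v)=\max_iv_i-\min_iv_i$ and $\hat\omega(v)=\omega(\operatorname{sp}(v))$. Inequality (8) also holds for $\hat\omega$. The projection $\Pi$ is nonexpansive, ignores multiples of $\mathbf 1$, and has range of diameter $\sqrt2$. Therefore

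$$\|\Pi v-\Pi v'\|^2\le d\,\hat\omega(v-v').\tag{9}$$

We also have $\hat\omega(v)\le2\|v\|^2$. Finally, suppose that nonnegative vectors $v_i$ satisfy $\sum_iv_i\le H\mathbf 1$. Their spans are at most $H$ and sum to at most $dH$. Since $\omega(x)/x$ is nondecreasing,

$$\sum_i\hat\omega(v_i)\le d\,\omega(H).\tag{10}$$

**A monotone part and a small remainder.** We construct vectors $L_s\ge0$ with $L(I)=(\max Y(I))\mathbf 1-Y(I)$, such that $E=Y+L$ satisfies

$$\sum_i\hat\omega(E(A_i))\le\nu\quad\text{for all disjoint intervals }A_i\subseteq I.\tag{11}$$

Start from $L_s=(\max Y_s)\mathbf 1-Y_s$, and process the internal nodes from the bottom up. We arrange that $L(P)=(\max Y(P))\mathbf 1-Y(P)$ just after $P$ is processed. Just before, $L(P)$ exceeds this nonnegative target by exactly $\delta_P\mathbf 1$. So for $s\in P$ we can subtract vectors $D^P_s$ with $0\le D_s^P\le L_s$ and $D^P(P)=\delta_P\mathbf 1$.

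At the end, $E_s=(\max Y_s)\mathbf 1-\sum_{P\ni s}D_s^P$. For an interval $A$, the vector $D^P(A\cap P)$ has span zero unless $A$ meets $P$ without containing it. At most $2h$ nodes are of that kind. By (8), $\hat\omega(E(A))\le2h\sum_P\hat\omega(D^P(A\cap P))$. Summing over the $A_i$ and applying (10) to each $P$ proves (11).

**Capping the monotone part.** Recall that $\Pi(v)=(v+\tau(v)\mathbf 1)_+$, where the scalar $\tau(v)$ is nonincreasing in each coordinate of $v$. Let

$$q=\Pi(u_0+Y(I))=\Pi(u_0-L(I)),\qquad\tau=\tau(u_0-L(I))\ge0 .$$

Some coordinate of $L(I)$ is zero, and there $q_i=u_{0,i}+\tau$. So $\tau\le\rho$. Whenever $q_i>0$, we have $L_i(I)=u_{0,i}-q_i+\tau\le2\rho$. Hence $L_i(I)>2\rho$ forces $q_i=0$ and $u_{0,i}\le\rho$.

Put $\psi=\max_s\operatorname{sp}(u_s-u_0+E(W_s))$ and $H=2\rho+\psi$. After a shift by a multiple of $\mathbf 1$,

$$z_s=\Pi(u_0+w_s-L(W_s))\quad\text{for some }w_s\in[0,\psi]^d .$$

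This argument dominates $u_0-L(I)$, so its threshold $\tau_s$ is at most $\rho$. If $L_i(W_s)>H$, then $u_{0,i}+w_{s,i}-H+\tau_s\le0$. In that case, replacing $L_i(W_s)$ by any number that is at least $H$ leaves the projection unchanged.

Let $F_s$ and $F'_s$ be $L([\alpha_s,\beta_0))$ and $L([\beta_0,\beta_s))$, each capped coordinatewise at $H$. We have shown that

$$z_s=\Pi\big(u_s+E(W_s)-F_s-F_s'\big).$$

**Summing the increments.** Along any increasing index sequence, an increment of this argument has five terms. One comes from $u$, one from $E$ at each end of the window, and one from each of $F$ and $F'$. At each end of the window, the successive intervals are disjoint, so (11) applies. The sequences $F$ and $F'$ are monotone in $[0,H]^d$, so (10) applies. By (8) and (9),

$$\operatorname{QV}(z)\le5d\big(2\operatorname{QV}(u)+2\nu+2d\,\omega(H)\big).$$

Applying (8) and (11) to the definition of $H$ gives $\omega(H)\le3(4\rho^2+2\operatorname{QV}(u)+\nu)$. Substituting this bound yields $\operatorname{QV}(z)\le120d^2(\operatorname{QV}(u)+\rho^2+\nu)$. ∎
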